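# Sharp Error Bounds for Adaptive Control of Large Multiagent Systems with Uncertain Graph Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract** — Agents with unknown, time-varying coupling coefficients can be brought close to average consensus by the adaptive controller of Yucelen, Peterson, and Moore. It needs a fixed error-feedback gain at only one pinned agent, and it becomes more accurate as its learning rate $\gamma$ grows. We determine its worst-case ultimate per-agent error, over all initial states and all connected graphs with at most $n$ nodes and degrees at most $d\ge3$. We assume that one agent is pinned and that the coefficients stay within $\theta\le1$ of their nominal values, subject to any fixed positive rate bound. The standard smooth projection acts on estimates beyond $\theta$ and confines them to $\theta+\mu$. The error has a threshold at $\mu_d=(d-2\sqrt{d-1})/(1+2\sqrt{d-1})$. For $\mu>\mu_d$ it has order $\gamma^{-1/2}$, independently of $n$. For $0<\mu<\mu_d$ it has exact order $(n^\kappa/\gamma)^{1/2}$, with an explicit $\kappa\in(1/2,1)$. The lower bound comes from networks in which a third of the agents stay near zero forever, although the initial states are bounded by two and their average is near one. This can happen for any learning rates between one and a constant multiple of $n^\kappa$.

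## 1 Introduction

Distributed adaptive controllers allow a multiagent system to follow a reference network even when its own coupling coefficients are unknown. The controller of [1] assigns one adaptive gain to each coefficient and requires a fixed error-feedback gain at only one agent. It achieves average consensus when the coefficients are constant and keeps the error bounded when they vary. Remark 4 of [1] indicates that the error is small if the variation is slow or the learning rates are large. However, the underlying estimate deteriorates with the number of agents, and it does not show whether the controller itself deteriorates.

Several lines of work bear on this question. Error bounds of order $\gamma^{-1/2}$ are standard for a fixed plant [2]. The authors of [3], [4] show that small perturbations cause bursts when excitation is lacking, and [4] derives lower bounds on worst-case performance. These results do not address network size. Limits on the scalability of bounded-degree networks are established in [5], [6] for linear, nonadaptive protocols. Scalable adaptive designs appear in [7], for finitely many constant local models, and in [8], for additive disturbances and a local measure of disagreement. None of these results gives matching size-dependent bounds for adaptation to time-varying coupling coefficients.

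The mechanism found here is closest to front propagation on trees. The authors of [9] show that Fisher–KPP fronts invade the $d$-regular tree when the ratio of growth to diffusion exceeds $d-2\sqrt{d-1}$, the bottom of the Laplacian spectrum [10], and fail to invade below that value. They also discuss $\ell^p$-critical decay rates. Pinned bistable fronts on trees are studied in [11], [12]. Our threshold has the same spectral origin. Here, however, the growth term is produced by the projection operator, the graphs are finite and arbitrary, and the front must be blocked by admissible coefficients while every gain keeps adapting.

In this paper, we prove matching upper and lower bounds for the controller of [1]. The upper bound (Theorem 1) holds on all connected graphs of bounded degree and for every uncertainty radius $\theta$. The lower bound (Theorem 2) assumes $d\ge3$, $\theta\le1$, and one pinned agent, and it allows arbitrarily slow variation. Both concern a smooth projection whose inner bound equals $\theta$, and neither covers the critical tolerance $\mu=\mu_d$. Under these assumptions, a fixed accuracy requires a learning rate that grows as a power of $n$ below the threshold, and no growth at all above it.

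## 2 Notation and Graph-Theoretic Notions

We write $s^\pm=\max\{\pm s,0\}$, $\iota=\sqrt{-1}$, and $\mathbf 1$ for the vector of ones. The graph $\mathcal G$ is connected and undirected, with $n\ge2$ nodes, degrees $d_i\le d$, and Laplacian $L$. Adjacency is denoted by $i\sim j$, and $\mathcal N_i=\{i\}\cup\{j:j\sim i\}$. The matrix $\mathrm e^{-tL}$ is stochastic and tends to $\mathbf 1\mathbf 1^{\mathrm T}/n$. Every proper principal submatrix of $L$ is positive definite.

We use three standard facts.

- The right derivative of a maximum of finitely many $C^1$ functions is the largest derivative among the maximizers.
- A linear system with nonnegative off-diagonal coefficients obeys the componentwise comparison principle.
- (Fluctuation lemma [13].) If $U$ is bounded and $C^1$ on $[0,\infty)$, there are $t_m\to\infty$ with $U(t_m)\to\limsup_{t\to\infty}U(t)$ and $\dot U(t_m)\to0$.

## 3 Problem Formulation

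Following [1], consider the agents and the reference model

$$\dot x_i=-\alpha_i(t)x_i+\sum_{j\sim i}\beta_{ij}(t)x_j+u_i,\qquad \dot r=-Lr,\qquad x(0)=r(0)=x_0. \tag{1}$$

Let $e=x-r$ and $c=\mathbf 1^{\mathrm T}x_0/n$, so that $r(t)\to c\mathbf 1$. Put $w_{ii}=d_i-\alpha_i$ and $w_{ij}=\beta_{ij}-1$ for $j\sim i$. Given $\theta,\nu>0$, the coefficients are *admissible* if they are $C^1$ and satisfy $|w_{ij}|\le\theta$ and $|\dot w_{ij}|\le\nu$. As in [1], no symmetry is imposed. When $\theta\le1$, all edge weights are nonnegative.

The control input and update laws of [1] are

$$u_i=-k_ie_i-\sum_{j\in\mathcal N_i}\hat w_{ij}x_j,\qquad \dot{\hat w}_{ij}=\gamma_{ij}\,\mathrm{Proj}(\hat w_{ij},x_je_i), \tag{2}$$

where $k_i\ge0$ and $\gamma_{ij}>0$. Agent $i$ is *pinned* if $k_i>0$, and we set $\gamma=\min\gamma_{ij}$.

The projection bounds are not specified in [1]. We use the standard operator [14] for the interval $[-\theta,\theta]$ with *tolerance* $\mu>0$. With $\bar\theta=\theta+\mu$, it is

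$$\mathrm{Proj}(s,y)=\begin{cases}\chi(s)y,& sy>0,\\ y,&\text{otherwise},\end{cases}\qquad \chi(s)=\min\Big\{1,\frac{\bar\theta^2-s^2}{\bar\theta^2-\theta^2}\Big\}. \tag{3}$$

This map is locally Lipschitz. The estimates start in $[-\bar\theta,\bar\theta]$ and hence remain there, so solutions are unique and global. With $\tilde w_{ij}=\hat w_{ij}-w_{ij}$,

$$\dot x_i=-(Lx)_i-k_ie_i-\sum_{j\in\mathcal N_i}\tilde w_{ij}x_j,\qquad \dot e_i=-(Le)_i-k_ie_i-\sum_{j\in\mathcal N_i}\tilde w_{ij}x_j. \tag{4}$$

**Remark 1.** The Lyapunov inequality of [1] gives $\|e\|_2^2=O\big(n(1+1/\lambda_{\min}(L+K))/\gamma\big)$, where $K=\mathrm{diag}(k_i)$. With one pinned agent of gain $k$, we have $\lambda_{\min}(L+K)\le k/n$. The resulting bound on the error of an agent is thus at best of order $n/\sqrt\gamma$.

Next, define

$$\mu_d=\frac{d-2\sqrt{d-1}}{1+2\sqrt{d-1}}.$$

For $0<\mu<\mu_d$, let $q$ be the larger root of

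$$(1+\mu)\Big(q+\frac{d-1}{q}\Big)=d-\mu,\qquad\text{and set}\qquad \kappa=\frac{\ln q}{\ln(d-1)}. \tag{5}$$

Then $\sqrt{d-1}<q<d-1$, and hence $1/2<\kappa<1$. For $\mu>\mu_d$, set $\kappa=0$.

**Remark 2.** The following heuristic motivates (5). Adaptation stalls where $x\approx0$, however large the error is. Where $0<x_i<r_i$, the estimates tend to $-\bar\theta$, and the choice $w_{ij}=-\theta$ then leaves $\dot x_i=-(d_i-\mu)x_i+(1+\mu)\sum_{j\sim i}x_j$ at unpinned agents. On a $d$-regular tree, this system has a stationary profile that decays by the factor $q$ per level.

**Remark 3.** For $\varsigma\ne0$, the map $(x,r,\gamma_{ij})\mapsto(\varsigma x,\varsigma r,\gamma_{ij}/\varsigma^2)$ takes solutions to solutions and leaves $w$ and $\hat w$ unchanged.

Below, $C$ and $O(\cdot)$ denote constants that may change from line to line. Unless stated otherwise, they depend only on $d,\theta,\mu,\nu$.

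## 4 Upper Bound Analysis

In this section, the coefficients are admissible. Let $y_{ij}=x_je_i$, and define

$$\phi(s)=\int_s^{\bar\theta}\frac{\bar\theta-\tau}{\chi(\tau^+)}\,\mathrm d\tau,\qquad \Psi_{ij}=\frac{\tilde w_{ij}^2}{2\gamma_{ij}},\qquad \Phi^\pm_{ij}=\frac{\phi(\pm\hat w_{ij})}{\gamma_{ij}}.$$

The function $\Psi_{ij}$ is the one used in [1]. The functions $\Phi^\pm_{ij}$ capture the extra dissipation that the tolerance provides.

**Lemma 1.** The functions $\Psi_{ij}$ and $\Phi^\pm_{ij}$ take values in $[0,C/\gamma]$, and

$$\dot\Psi_{ij}-\tilde w_{ij}y_{ij}\le C/\gamma,\qquad \dot\Phi^\pm_{ij}-\tilde w_{ij}y_{ij}\le\mp\mu y_{ij}+4\bar\theta\,(\pm y_{ij})^-. \tag{6}$$

*Proof.* For $\tau>\theta$, the integrand of $\phi$ equals $(\bar\theta^2-\theta^2)/(\bar\theta+\tau)$. Hence $\phi$ is $C^1$ on $[-\bar\theta,\bar\theta]$ with $|\phi'|\le2\bar\theta$, which gives the stated ranges.

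Let $|w|\le\theta$. The first inequality follows from $(s-w)(\mathrm{Proj}(s,y)-y)\le0$ and $|\dot w_{ij}|\le\nu$. For the second, consider $\phi'(s)\mathrm{Proj}(s,y)-(s-w)y$. If $y\ge0$, it equals $(w-\bar\theta)y\le-\mu y$. If $y<0$, it is at most $4\bar\theta|y|$. This proves the claim for $\Phi^+$. Replacing $(s,w,y)$ by $(-s,-w,-y)$ proves it for $\Phi^-$. ∎

We now take the maximum of the local energies instead of their sum.

**Lemma 2.** The following hold for all gains $k_i\ge0$.

(i) $\|e(t)\|_\infty^2\le\|x_0\|_\infty^2+C/\gamma$. This requires admissibility only on $[0,t]$.

(ii) $\limsup_{t\to\infty}\|e(t)\|_\infty^2\le c^2+C/\gamma$.

(iii) If $\liminf_{t\to\infty}x_i(t)>\gamma^{-1/2}$ for all $i$, then $\limsup_{t\to\infty}\|e(t)\|_\infty^2\le C/\gamma$.

*Proof.* Let $V_i=\frac12e_i^2+\sum_{j\sim i}\Psi_{ij}+\Phi^+_{ii}$ and $V=\max_iV_i$. At a maximizing index $i$, we have $e_j^2\le2V\le e_i^2+C/\gamma$ for every $j$. Therefore

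$$-e_i(Le)_i\le\tfrac12\sum_{j\sim i}(e_j^2-e_i^2)\le C/\gamma. \tag{7}$$

If $\|r\|_\infty\le R$, then also

$$y_{ii}=\tfrac12(x_i^2+e_i^2-r_i^2)\ge V-R^2/2-C/\gamma.$$

By (4), (6), and (7), $\dot V_i\le C/\gamma-\mu y_{ii}$ when $y_{ii}\ge0$. Thus, for a large constant $C_0$, the right derivative of $V$ is at most $-1/\gamma$ whenever $V\ge R^2/2+C_0/\gamma$. Taking $R=\|x_0\|_\infty$ and using $e(0)=0$ gives (i). Any $R>|c|$ is valid for large $t$, which gives (ii).

For (iii), use $V_i^\pm=\frac12(e_i^\pm)^2+\sum_{j\sim i}\Psi_{ij}+\Phi^\pm_{ii}$, and let $V$ be the maximum over nodes and signs. Suppose that $V\ge C_0/\gamma$ with $C_0$ large. Then a maximizer satisfies $\pm e_i\ge\sqrt{C_0/\gamma}$, and (7) still holds. For large $t$, we have $\pm y_{ii}\ge\sqrt{C_0}/\gamma$, and so $\dot V_i^\pm\le(C-\mu\sqrt{C_0})/\gamma\le-1/\gamma$. ∎

The next lemma reduces the adaptive dynamics to a static inequality.

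**Lemma 3.** Suppose that $c>0$ and that $\gamma c^2$ exceeds a sufficiently large constant. Let $\eta=1/(\gamma c)$ and $\xi_i=\liminf_{t\to\infty}x_i(t)$. Then $\xi_i\ge-C\eta$ for all $i$. Moreover, if $\xi_i\le c/2$, then

$$(1+\mu)\sum_{j\sim i}\xi_j+\frac{k_ic}{4}\le(d_i-\mu)\xi_i+C\eta. \tag{8}$$

*Proof.* Lemma 2(ii) gives $\limsup\|e\|_\infty\le c+C\eta<2c$, and hence $\xi_i\ge-C\eta$.

Let $\xi_i\le c/2$, and apply the fluctuation lemma to

$$U=\tfrac12(e_i^-)^2+\sum_{j\in\mathcal N_i}\Phi^-_{ij}.$$

All quantities below are evaluated at $t_m$ with $m$ large. Since $\limsup U\ge\frac12(c-\xi_i)^2$, we have $(e_i^-)^2\ge(c-\xi_i)^2-C/\gamma$. Consequently,

$$-e_i\ge c-\xi_i-C\eta\ge c/4,\qquad |x_i-\xi_i|\le C\eta.$$

Because $x_j\ge-C\eta$ and $-2c\le e_i<0$, we also have $y_{ij}\le C/\gamma$. It follows from (4) and (6) that

$$\dot U\le e_i\Big[-(Le)_i-k_ie_i+\mu\sum_{j\in\mathcal N_i}x_j\Big]+C/\gamma.$$

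Since $\dot U(t_m)\to0$ and $e_i\le-c/4$, the bracket is at most $C\eta$. Finally, $Le-Lx\to0$ and $\liminf_m x_j(t_m)\ge\xi_j$, which yields (8). ∎

We next bound how many nodes a solution of such an inequality needs in order to descend from a given height.

**Lemma 4.** Let $d\ge2$, $\mu\ne\mu_d$, and $b\ge1$. Let $\zeta$ be a nonconstant vector with $\min\zeta_i\ge1$ and $\max\zeta_i=H$. Suppose that

$$(1+\mu)\sum_{j\sim i}\zeta_j\le(d_i-\mu)\zeta_i+b\qquad\text{for all } i\in S=\{i:\zeta_i<H\}. \tag{9}$$

Then $H\le Cn^\kappa$, where $C$ depends only on $d,\mu,b$.

*Proof.* *Case $\mu>\mu_d$.* The function $m\mapsto2(1+\mu)\sqrt{m-1}-(m-\mu)$ is concave, equals $3\mu$ at $m=2$, and is positive at $m=d$. Let $2\delta>0$ be its minimum on $[2,d]$.

Consider adjacent nodes $j,i$ with ratio $\rho=\zeta_j/\zeta_i>1$. Then $i\in S$, and (9) gives $\rho\le d+b$. Suppose that $\zeta_i\ge b/\delta$. Then $d_i\ge2$, since otherwise $1+\mu\le1-\mu+\delta$, contrary to $2\delta\le3\mu$. Let $l\ne j$ be a neighbor of $i$ with the smallest value, and put $\rho'=\zeta_i/\zeta_l$. By (9) and the arithmetic–geometric mean inequality,

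$$(1+\mu)\Big(\rho+\frac{d_i-1}{\rho'}\Big)\le d_i-\mu+\delta\le(1+\mu)\Big(\rho'+\frac{d_i-1}{\rho'}\Big)-\delta.$$

Thus $\rho'\ge\rho+\delta/(1+\mu)$. Start from an edge with $\zeta_j=H>\zeta_i$ and iterate. The ratios never exceed $d+b$, so a value below $b/\delta$ is reached in a bounded number of steps. Hence $H\le C$.

*Case $\mu<\mu_d$.* Put $p=1/\kappa\in(1,2)$, so that $q^p=d-1$. Fix $s$ with $\max\{p-1,2-p\}<s<1$. We first show that

$$\zeta_j\le q\zeta_i+C\zeta_i^s\qquad\text{whenever } j\sim i. \tag{10}$$

Let $B$ be the maximum of $(\zeta_j-q\zeta_i)/\zeta_i^s$ over ordered adjacent pairs. Suppose that $B>0$, and let $(j,i)$ attain it. Then $i\in S$. Every other neighbor $l$ of $i$ satisfies $\zeta_i\le q\zeta_l+B\zeta_l^s$. Treating the cases $\zeta_l\ge\zeta_i/q$ and $\zeta_l<\zeta_i/q$ separately, we find $\zeta_l\ge\zeta_i/q-Bq^{-1-s}\zeta_i^s$. Hence

$$\sum_{l\sim i}\zeta_l\ge\Big(q+\frac{d_i-1}{q}\Big)\zeta_i+B\zeta_i^s\,(1-q^{p-1-s}).$$

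Since $1+\mu<d/(2\sqrt{d-1})\le\sqrt{d-1}<q$, equation (5) implies $(1+\mu)(q+(d_i-1)/q)\ge d_i-\mu$. Now (9) gives $B(1-q^{p-1-s})\le b$, which proves (10). In particular, the ratio across every edge is bounded.

Next, let

$$h_m(t)=\frac{t+t^{m-1}}{1+t^m}=\frac{\cosh((1-m/2)\ln t)}{\cosh((m/2)\ln t)},\qquad \tau=\frac{d-\mu}{d(1+\mu)}=h_p(q)<1.$$

For $t>1$ and $1<m<2$, the function $h_m(t)$ is strictly decreasing in both variables. Let $\delta_m$ be the minimum of $f_m(t)=(1+t^m)(h_m(t)-\tau)$ over $[1,q]$. Then $\delta_p=0$, and $\delta_m>0$ for $1<m<p$.

Since $d_i\le d$, inequality (9) implies $\sum_{j\sim i}(\zeta_j-\tau\zeta_i)\le b$. Multiply this by $\zeta_i^{m-1}$ and sum over $i\in S$. Let $E_1$ and $E_2$ be the sets of edges with one and two endpoints in $S$, and let $z$ denote the smaller endpoint value of an edge.

An edge of $E_1$ contributes $z^{m-1}(H-\tau z)\ge(1-\tau)z^m$. An edge of $E_2$ with values $z$ and $tz$ contributes $z^mf_m(t)$. By (10), $t\le q+Cz^{s-1}$, so this contribution is at least $\delta_mz^m-Cz^{m+s-1}$. The right-hand side is at most $C\sum_{E_1\cup E_2}z^{m-1}$. Therefore

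$$(1-\tau)\sum_{E_1}z^m+\delta_m\sum_{E_2}z^m\le C\sum_{E_1\cup E_2}z^{m+s-1}. \tag{11}$$

First take $m=p+s-1\in(1,p)$. The power on the right is smaller than $m$, so Young's inequality gives $\sum_{E_1\cup E_2}z^{p+s-1}\le Cn$. Then take $m=p$ to obtain $\sum_{E_1}z^p\le Cn$. By connectedness, $E_1$ is nonempty, and $z\ge H/C$ on it. Thus $H^p\le Cn$. ∎

These lemmas combine into the first main result.

**Theorem 1.** Consider the system (1)–(3) with admissible coefficients on a connected graph with degrees at most $d\ge2$. Let $\mu\ne\mu_d$ and $\max_ik_i\ge k>0$. Then

$$\limsup_{t\to\infty}\|x(t)-c\mathbf 1\|_\infty\le C\sqrt{n^\kappa/\gamma}.$$

If, in addition, $\gamma c^2\ge C_*n^\kappa$, then the bound improves to $C/\sqrt\gamma$. The constants $C$ and $C_*$ depend only on $d,\theta,\mu,\nu,k$.

*Proof.* If $\gamma c^2<C_*n^\kappa$, apply Lemma 2(ii). Otherwise, we may assume by Remark 3 that $c>0$, and Lemma 3 applies for large $C_*$.

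Let $c_1=\min\{1/2,k/(8d)\}$. An agent with $k_i\ge k$ satisfies either $\xi_i>c/2$ or, by (8), $kc/4\le d\xi_i^++C\eta$. In both cases, $\xi_i\ge c_1c$ when $C_*$ is large.

Set $\zeta_i=\min\{\xi_i,c_1c\}/\eta+C_2$, with a constant $C_2$ that ensures $\zeta_i\ge1$. Its maximum is $H=c_1\gamma c^2+C_2$, and (8) implies (9) with a constant $b$. For large $C_*$, Lemma 4 forces $\zeta$ to be constant. Hence $\xi_i\ge c_1c>\gamma^{-1/2}$ for all $i$, and Lemma 2(iii) completes the proof. ∎

**Remark 4.** Since $\mu_2=0$, the bound is independent of $n$ on paths and cycles for every tolerance. With one pinned agent, these graphs have $\lambda_{\min}(L+K)=O(n^{-2})$, so this eigenvalue does not govern the ultimate per-agent error.

## 5 Lower Bound Analysis

In the construction below, $d\ge3$, $0<\theta\le1$, and $0<\mu<\mu_d$. A tree attenuates the states as in Remark 2. Rings attached to its leaves absorb what remains. They carry small traveling waves, whose changes of sign prevent the estimates from saturating.

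Let $P=(d-1)^2\ge4$ and $\ell\ge2$. A *ring* is a cycle indexed by $\mathbb Z/P\ell\mathbb Z$, and its *ports* are the multiples of $\ell$. Each port will receive one external edge, so $d_j=3$ at ports and $d_j=2$ elsewhere.

**Lemma 5.** There exist $\ell\ge2$, $\sigma\in(0,\theta/2]$, $J\ne0$, and a complex vector $z$ with $\max|z_j|=1$ such that, for all $j$,

$$d_jz_j-z_{j-1}-z_{j+1}=\sigma(z_{j-1}+z_j+z_{j+1}),\qquad z_{j+\ell}=\mathrm e^{2\pi\iota/P}z_j,\qquad \mathrm{Im}(\bar z_jz_{j+1})=J. \tag{12}$$

*Proof.* Write the first identity as $Tz=\sigma Bz$. The matrices $T$ and $B$ are symmetric and commute with the shift by $\ell$, and $T$ is positive definite. Let $z$ maximize $z^*Bz/z^*Tz$ on the subspace defined by the second identity, and call the maximum $1/\sigma$. Then the first identity holds. The test vector $\mathrm e^{2\pi\iota\lfloor j/\ell\rfloor/P}|\sin(\pi j/\ell)|$ gives

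$$\frac1\sigma\ge\frac{1+2\cos(\pi/\ell)}{2-2\cos(\pi/\ell)},$$

which exceeds $2/\theta$ for large $\ell$.

Multiplying the first identity by $\bar z_j$ and taking imaginary parts shows that $\mathrm{Im}(\bar z_jz_{j+1})$ is independent of $j$. If it vanished, the real recurrence would make $z$ a complex multiple of a real vector. This is impossible because $\mathrm e^{2\pi\iota/P}$ is not real. ∎

For $D\ge2$, construct $\mathcal G_D$ as follows.

1. Take a complete $(d-1)$-ary tree with levels $1,\dots,D$, whose root is at level $1$.
2. Give each group of $d-1$ sibling leaves its own ring. Join sibling $m\in\{0,\dots,d-2\}$ to the ports $\ell(m+(d-1)m')$, for $m'=0,\dots,d-2$. Call the resulting graph $\mathcal H$.
3. Join the roots of $\mathcal H$ and of a second copy of $\mathcal H$ to a new node $o$, at level $0$.

Every tree node has degree $d$. By (12), the values of $z$ at the ports adjacent to any one leaf sum to zero. Let $\mathcal R$ be the set of ring nodes of the first copy $\mathcal H$. Then $|\mathcal R|=\ell(d-1)^D$ and $n\le2(\ell+1)(d-1)^D$, so $|\mathcal R|\ge n/3$.

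**Lemma 6.** The Laplacian of $\mathcal G_D$ has an eigenpair $(\lambda,v)$ with $\|v\|_\infty=1$, $\mathbf 1^{\mathrm T}v=0$, $v_o=0$, and $\lambda\ge(d-1)^{-D}/C$. In $\mathcal H$, it satisfies $1-v_i\le C(d-1)^{-h}$ at level $h$, and $1-v_i\le C(d-1)^{-D}$ on $\mathcal R$.

*Proof.* Let $\lambda$ be the least eigenvalue of the principal submatrix of $L$ on $\mathcal H$, and let $v$ be its positive eigenvector with maximum $1$. Extend $v$ by $0$ at $o$ and by $-v$ on the second copy. This gives an eigenvector of $L$. The Rayleigh quotient of the indicator of $\mathcal H$ gives $\lambda\le1/|\mathcal H|\le(d-1)^{-D}$.

By symmetry, $v$ has a common value $v^{(h)}$ on each level $h\le D-1$ of $\mathcal H$. Summing $Lv=\lambda v$ over a node of level $h$ and everything below it gives

$$0\le v^{(h)}-v^{(h-1)}\le C\lambda(d-1)^{D-h}.$$

On the leaves and the ring below a node of level $D-1$, we have $v-v^{(D-1)}\mathbf 1=\lambda L_0^{-1}v=O(\lambda)$, where the principal submatrix $L_0$ does not depend on $D$. Summing these increments gives $1-v_i\le C\lambda(d-1)^{D-h}$ at level $h$, and $1-v_i\le C\lambda$ on $\mathcal R$. The case $h=0$ gives the lower bound on $\lambda$. ∎

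The second main result shows that the exponent in Theorem 1 cannot be reduced.

**Theorem 2.** Let $d\ge3$, $0<\theta\le1$, $0<\mu<\mu_d$, and $\nu>0$. There is a constant $C_1$ such that the following holds for all large $D$. Consider (1)–(3) on $\mathcal G_D$ with zero initial estimates, one pinned agent of arbitrary location and gain, and learning rates

$$1\le\gamma_{ij}\le n^\kappa/C_1.$$

Then there are admissible coefficients and an initial state with $\|x_0\|_\infty\le2$ and $|c-1|\le C_1n^{-\kappa}$ for which at least $n/3$ agents satisfy

$$|x_j(t)|\le C_1n^{-\kappa}\qquad\text{for all } t\ge0.$$

*Proof.* By symmetry, we may assume that the pinned agent lies outside $\mathcal H$. We choose first a small $\varepsilon\in(0,1)$ and then a large $D$. In this proof, $C$ and $O(\cdot)$ are independent of both. Put $a=q^{-D}/\varepsilon\le1$, and assume that

$$1\le\gamma_{ij}\le\varepsilon^2/a. \tag{13}$$

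*Step 1: The trajectory and the coefficients.* For $j\in\mathcal R$, prescribe

$$x_j(t)=a\,s_j(\varepsilon t),\qquad s_j(\varphi)=\varepsilon+\mathrm{Re}(z_j\mathrm e^{\iota\varphi}). \tag{14}$$

Since $J\ne0$, for small $\varepsilon$ we have

$$Q_i:=\sum_{j\in\mathcal N_i\cap\mathcal R}x_j^2\ge a^2/C\qquad\text{for all } i\in\mathcal R \text{ and } t\ge0.$$

Set $x_i(0)=1-v_i$ for $i\notin\mathcal R$. For $j\in\mathcal N_i$, define

$$w_{ij}=\begin{cases}-\theta,& j\notin\mathcal R,\\ \hat w_{ij}+\sigma,& j\in\mathcal R,\ i\notin\mathcal R,\\ \hat w_{ij}+\sigma+g_ix_j/Q_i,& i,j\in\mathcal R,\end{cases} \tag{15}$$

where

$$g_i=\dot x_i+(Lx)_i-\sigma\sum_{j\in\mathcal N_i\cap\mathcal R}x_j+\sum_{j\in\mathcal N_i\setminus\mathcal R}\tilde w_{ij}x_j.$$

With (14) and the first two cases of (15), the update laws and the state equations outside $\mathcal R$ form a closed, locally Lipschitz system. It has a global solution, because the estimates are bounded and the state equations have linear growth. The third case of (15) then makes (4) hold on $\mathcal R$. Thus (15) defines $C^1$ functions of time whose closed-loop trajectory satisfies (14). It remains to prove that they are admissible.

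By Lemma 6 and $q<d-1$, we have $\|x_0\|_\infty\le2$ and $\|x_0-(\mathbf 1-v)\|_\infty\le Ca$. Since $\mathrm e^{-tL}$ is stochastic, $c=1+O(a)$ and

$$r_i(t)=\rho(t)+O(a),\qquad \rho(t)=1-\mathrm e^{-\lambda t}, \tag{16}$$

on $\mathcal R$ and at the leaves of $\mathcal H$.

Lemma 2(i) provides a constant $M$ such that $|x_o|\le M-1$ as long as the coefficients have been admissible. Enlarge $M$ so that $M\ge2q$ and $|x_i(0)|\le Mq^{-h}$ at level $h$ of $\mathcal H$. Let $[0,T]$ be any interval on which $|x_o|\le M$. We prove admissibility on $[0,T]$.

*Step 2: Attenuation in the tree.* Since $\theta\le1$, we have $|1-\theta-\hat w_{ij}|\le1+\mu$. Also, $d+\theta+\hat w_{ii}\ge d-\mu$. Hence, at every tree node of $\mathcal H$, the right derivative of $|x_i|$ is at most

$$-(d-\mu)|x_i|+(1+\mu)\sum_{j\sim i,\ j\notin\mathcal R}|x_j|+(1+\sigma)\Big|\sum_{j\sim i,\ j\in\mathcal R}x_j\Big|.$$

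The last term occurs only at leaves. The oscillations cancel there, so it equals $(1+\sigma)(d-1)q^{-D}\le(d-1)Mq^{-D-1}$. By (5), the profile $Mq^{-h}$ is a supersolution. The comparison principle gives $|x_i|\le Mq^{-h}$ at level $h$. In particular, by (4),

$$|x_i|+|\dot x_i|\le C\varepsilon a\qquad\text{at the leaves of }\mathcal H. \tag{17}$$

*Step 3: The rate bound.* Suppose that each of $i$ and $j$ is a ring node or a leaf of $\mathcal H$. Then (13), (14), (16), and (17) give $|\dot{\hat w}_{ij}|\le C\varepsilon^2$.

By (12), the oscillating part of $(Lx)_i-\sigma\sum_{j\in\mathcal N_i\cap\mathcal R}x_j$ that comes from (14) vanishes for $i\in\mathcal R$. What remains is a constant of size $O(\varepsilon a)$ and, at a port, minus the state of the adjacent leaf. It follows that $|g_i|+|\dot g_i|\le C\varepsilon a$. Therefore $g_ix_j/Q_i$ and its derivative are $O(\varepsilon)$, and $|\dot w_{ij}|\le C\varepsilon\le\nu$ for all coefficients.

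*Step 4: The magnitude bound.* Let $j\in\mathcal R$ and $i\in\mathcal N_j$. By (14), (16), and (17), there is a constant $C_3$ such that

$$|y_{ij}+a\rho(t)s_j(\varepsilon t)|\le C_3a^2. \tag{18}$$

Let $f$ be continuous and $2\pi$-periodic, with $|f|\le2$ and mean $\bar f\le-\varepsilon$. We claim that, for all $0\le t_1<t_2$,

$$\gamma_{ij}\,a\int_{t_1}^{t_2}\big(\rho(t)f(\varepsilon t)+C_3a\big)\,\mathrm dt\le C\varepsilon. \tag{19}$$

The function $f-\bar f$ has a bounded primitive, and $\rho$ is monotone with values in $[0,1]$. Integration by parts therefore bounds the contribution of $f-\bar f$ to the integral by $C/\varepsilon$. For large $D$, the rest is at most

$$\int_0^\infty(C_3a-\varepsilon\rho)^+\,\mathrm dt\le\frac{2C_3^2a^2}{\varepsilon\lambda},$$

because the integrand vanishes for $t\ge2C_3a/(\varepsilon\lambda)$. By Lemma 6 and $q^2>d-1$,

$$a^2/\lambda\le C\varepsilon^{-2}\big((d-1)/q^2\big)^D\to0\qquad\text{as } D\to\infty.$$

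Together with $\gamma_{ij}a\le\varepsilon^2$, this proves (19).

While $\hat w_{ij}\ge0$, we have $\dot{\hat w}_{ij}\le\gamma_{ij}y_{ij}$. Apply (18) and (19) with $f=-s_j$ on each excursion above zero. This gives $\hat w_{ij}\le C\varepsilon$.

For the other direction, let $A=\theta+\frac12\min\{\sigma,\mu\}$ and $G(u)=u-(1-\chi(A))u^+$. While $\hat w_{ij}\le-A$, definition (3) gives $-\dot{\hat w}_{ij}\le\gamma_{ij}G(-y_{ij})$. Since $G$ is $1$-Lipschitz and positively homogeneous, (18) yields

$$G(-y_{ij})\le a\rho\,G(s_j)+C_3a^2.$$

The mean of $G(s_j)$ is at most $\varepsilon-(1-\chi(A))|z_j|/\pi$. This is at most $-\varepsilon$ for small $\varepsilon$, because $\chi(A)<1$ and $|z_j|\ge|J|$. Applying (19) on each excursion below $-A$ gives $\hat w_{ij}\ge-\theta-\sigma/2-C\varepsilon$.

Substitution in (15) now shows that

$$-\theta+\sigma/2-C\varepsilon\le w_{ij}\le\sigma+C\varepsilon.$$

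Since $0<\sigma\le\theta/2$, we obtain $|w_{ij}|\le\theta$ for small $\varepsilon$.

*Step 5: Conclusion.* The coefficients are admissible on $[0,T]$, so $|x_o|\le M-1$ there. The choices of $\varepsilon$ and $D$ did not depend on $T$. By continuity, $|x_o|$ never reaches $M$, and the coefficients are admissible for all time.

Finally, $|x_j|\le2a$ on $\mathcal R$, and $q^D=(d-1)^{\kappa D}$ is within constant factors of $n^\kappa$. With $\varepsilon$ fixed, a sufficiently large $C_1$ ensures (13) and the stated bounds. ∎

To combine the two theorems, fix $d,\theta,\mu,\nu,k$. Let $\mathcal E(n,\gamma,R)$ be the supremum of $\limsup_{t\to\infty}\|x(t)-c\mathbf 1\|_\infty$ for the common learning rate $\gamma$ and zero initial estimates. The supremum is taken over connected graphs with at most $n$ nodes and degrees at most $d$, placements of one pinned agent of gain $k$, admissible coefficients, and initial states with $\|x_0\|_\infty\le R$.

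**Corollary 1.** Let $d\ge3$, $0<\theta\le1$, and $\mu\ne\mu_d$. For all $n\ge2$, $\gamma>0$, and $2\gamma^{-1/2}\le R\le\infty$,

$$C^{-1}\min\Big\{R,\sqrt{n^\kappa/\gamma}\Big\}\le\mathcal E(n,\gamma,R)\le C\min\Big\{R,\sqrt{n^\kappa/\gamma}\Big\},$$

where $C$ depends only on $d,\theta,\mu,\nu,k$.

*Proof.* The upper bound follows from Theorem 1 and Lemma 2(i).

Suppose that $\mu<\mu_d$ and that $n$ is large. Take the largest $\mathcal G_D$ whose size $n'$ is at most $n$, so that $n'\ge n/C$. Let $\varsigma=\min\{R/2,\sqrt{(n')^\kappa/(C_1\gamma)}\}$. Theorem 2 applies with learning rate $\gamma\varsigma^2$. Scaling its trajectory by $\varsigma$, as in Remark 3, gives an ultimate error of at least $\varsigma/2$ at learning rate $\gamma$.

In the remaining cases, it suffices to show that $\mathcal E\ge\gamma^{-1/2}/C$. By scaling, we may take $\gamma=1$. Use two agents with agent 2 pinned and $x_0=\mathbf 1$. Let $w_{11}=\min\{\theta,\nu\}\sin t$, and let all other $w_{ij}$ vanish. Suppose that $\|e\|_\infty\le\delta\le1$ on $[2\pi m,2\pi(m+1)]$. Then the estimates vary by $O(\delta)$ on this interval, so $\dot e_1=w_{11}+\text{constant}+O(\delta)$ there. Integrating against $\sin t$ gives $\pi\min\{\theta,\nu\}\le C\delta$. Since $m$ is arbitrary, the ultimate error is at least $1/C$. ∎

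**Remark 5.** For $d=5$, the threshold is $\mu_5=0.2$. The tolerance $\mu=0.1$ gives $\kappa\approx0.84$. As $\mu$ increases to $0.2$, the exponent decreases to $1/2$, and beyond $0.2$ it is zero. The constants are not claimed to be uniform near the threshold. For fixed $\mu$, we have $\kappa\to1$ as $d\to\infty$.

**Remark 6.** The proof of Theorem 2 uses only that $k_i=0$ on $\mathcal H$. It therefore remains valid when all the other agents, which form more than half of the network, are pinned with arbitrary gains. Time variation, in contrast, is essential, since constant coefficients give exact consensus [1, Theorem 2].

## 6 Conclusion

We determined how far the error guarantee of [1] can be improved for the same controller, on bounded-degree graphs with one pinned agent, uncertainty radius $\theta\le1$, and a projection fitted to that radius. Above the tolerance $\mu_d$, the dependence on network size can be removed. Below it, the worst-case error has exact order $(n^\kappa/\gamma)^{1/2}$ for every fixed positive bound on the rate of variation. Since $\mu_d$ depends only on the degree bound, a designer can avoid this loss without knowing the size of the network. The critical case $\mu=\mu_d$ and the exact subcritical exponent for $\theta>1$ are not settled here.
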